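# Which Projection Schedules Keep Two-Timescale TDC Convergent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite sample analyses of two-timescale Reinforcement Learning (RL) often project the iterates, either at every step or exponentially rarely. We ask whether the choice of projection times can affect convergence. For on-policy TDC, with the fast iterate projected onto a ball centred at its own solution, it can. With fast stepsize $n^{-2/3}$, projecting at the perfect squares or at the fourth powers gives convergence on every problem, whereas projecting at the cubes can send the iterates to infinity. We classify all schedules whose gaps, measured on the fast timescale, have a limiting distribution. For a ball of positive radius, convergence is guaranteed exactly when this distribution is a point mass at zero or at infinity. For radius zero, the only further possibilities are mixtures of these two and the gap distribution of a Poisson process. No schedule fails for discount factors below $\sqrt3/2$, and some schedule fails at $0.97$.

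## 1 Introduction

Two-timescale Stochastic Approximation (SA) underlies the gradient temporal difference methods of RL. In TDC (Sutton et al., 2009), a slow iterate $\theta_n$ estimates a value function, and a fast iterate $w_n$ supplies a correction to the TD(0) update.

Projections are a standard aid in analysing such methods. Dalal et al. (2018) introduced *sparse projection*, performed only at powers of two, to turn a lock-in probability into a convergence rate. They motivate the sparsity by the simpler proof it allows. This raises a question: does the schedule matter to the algorithm, or only to the proof?

There are good reasons to expect that it does not matter. The solution for $w_n$ is zero, so projecting onto a ball about the origin only moves $w_n$ towards it. Moreover, never projecting gives TDC, always projecting onto $\{0\}$ gives TD(0), and both converge on-policy. We show that this expectation is wrong and determine the schedules for which it is right.

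### 1.1 Related Work

Sparse projections are analysed by Dalal et al. (2018), under conditions that tie the radii to the unknown system, and by Dalal et al. (2020), who project at times $k^k-1$. Yu (2017) and Xu et al. (2019) project TDC at every step, onto sets large enough to contain the equilibria of the fast iterate. Bai et al. (2026) and Singh et al. (2026) treat general two-timescale SA projected at every step, under stability or contraction assumptions on the projected system. For unprojected iterates, see Kaledin et al. (2020) and Mahadevan et al. (2026). We know of no earlier result in which the projection times decide whether TDC converges.

The closest work in mechanism is TDRC (Ghiassian et al., 2020), which adds a ridge penalty to the fast update and converges on-policy. One of our convergent cases has the same limiting ODE. The underlying link between exponential averaging and ridge regularization is known (Neu and Rosasco, 2018), as is its counterpart for Poissonian resetting (Evans et al., 2020). Our proofs use the ODE method (Borkar, 2008). Two of our Lyapunov functions adapt the saddle-point view of GTD2 (Liu et al., 2015; Yu, 2017).

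### 1.2 Our Contributions

- We give a necessary and sufficient condition on the limiting gap distribution for projected TDC to converge on every on-policy problem (Theorem 1). It covers every radius and allows stepsizes that are not square summable.
- In the convergent cases we prove a concentration bound that needs no relation between the radius and the problem. In all other cases we construct a counterexample with four features and zero rewards.
- We show that the discount factor at which failures begin lies between $\sqrt3/2$ and $0.97$ (Theorem 2).

## 2 Preliminaries

A *problem* consists of a finite irreducible aperiodic Markov chain, a discount factor $\gamma\in(0,1)$, rewards with $|r|\le1$, and features $\phi\in\mathbb R^d$ with $\|\phi\|\le1$.

A *schedule* is an infinite set $\mathcal N$ of positive integers. Fix a radius $\rho\ge0$, and let $\Pi$ be the Euclidean projection onto $\{\|w\|\le\rho\}$. Let $\Pi_n$ equal $\Pi$ for $n\in\mathcal N$ and the identity otherwise. With $\Delta_n=r_n+\gamma\theta_n^\top\phi_n'-\theta_n^\top\phi_n$, the algorithm is

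$$
\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_nG_n, & G_n&=\Delta_n\phi_n-\gamma\phi_n'\phi_n^\top w_n,\\
w_{n+1}&=\Pi_{n+1}(w_n+\beta_nH_n), & H_n&=(\Delta_n-\phi_n^\top w_n)\phi_n .
\end{aligned}
$$

Unlike Dalal et al. (2018), we leave $\theta_n$ unprojected, so no bound on its solution is needed. We make three assumptions.

**A1.** The triples $(\phi_n,r_n,\phi_n')$ come from i.i.d. transitions of the stationary chain, and $C=\mathbb E[\phi\phi^\top]$ is nonsingular.

Put $B=\gamma\mathbb E[\phi\phi'^\top]$, $A=C-B$ and $Q=C^{-1/2}BC^{-1/2}$. Stationarity and Cauchy–Schwarz give $\|Q\|\le\gamma$. Hence $A$ is positive definite, though not necessarily symmetric. The solution is $\theta^*=A^{-1}\mathbb E[r\phi]$.

**A2.** $\alpha_n=(n+1)^{-\alpha}$ and $\beta_n=(n+1)^{-\beta}$, where $0<\beta<\alpha<1$.

Put $\eta_n=\alpha_n/\beta_n$, $t_n=\sum_{k<n}\alpha_k$ and $s_n=\sum_{k<n}\beta_k$. The points $s_n$, $n\in\mathcal N$, cut $[0,\infty)$ into intervals that we call *gaps*.

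For $h\in(0,1]$, the *window* starting at $n$ ends at $N=\min\{k:t_k-t_n\ge h\}$. As $n\to\infty$, we have $N/n\to1$ and $S:=s_N-s_n\sim hn^{\alpha-\beta}$. Let $\nu_{n,h}$ be the law of the length of the gap containing a uniformly random point of $[s_n,s_N]$.

**A3.** There is a probability measure $\nu$ on the compact interval $[0,\infty]$, called the *profile* of the schedule, such that $\nu_{n,h}\to\nu$ weakly for every $h$.

For example, if the gap lengths tend to $\tau\in[0,\infty]$, the profile is the point mass $\delta_\tau$.

Let $\Gamma_\mu$ be the law with density $\mu^2\tau e^{-\mu\tau}$. This is the law of the gap around a given point in a Poisson process of rate $\mu$. Call $\nu$ *exceptional* if $\nu(\{0,\infty\})=1$ or $\nu=\Gamma_\mu$ for some $\mu\in(0,\infty)$.

Finally, call a schedule *safe* for radius $\rho$ if $\theta_n\to\theta^*$ almost surely for every problem and every initial point.

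## 3 Main Results

### 3.1 The Safe Schedules

**Theorem 1 (Classification).** Assume A1–A3.

1. For $\rho>0$, the schedule is safe if and only if $\nu=\delta_0$ or $\nu=\delta_\infty$.
2. For $\rho=0$, the schedule is safe if and only if $\nu$ is exceptional.
3. In the safe cases, for every problem, initial point and $\epsilon>0$, and for all large $n$,
$$\Pr\{\|\theta_k-\theta^*\|\le\epsilon\ \ \forall k\ge n\}\ge1-\exp\big(-n^{\beta(1-\alpha)/5}\big).$$
4. In every other case there are a problem with $d=4$ and zero rewards, and an initial point, for which the following has positive probability. If $\nu$ is not exceptional, $\|\theta_n\|\to\infty$. If $\nu$ is exceptional, $\theta_n$ remains bounded and bounded away from $\theta^*$.

*Proof.* Section 4 gives an outline, and Appendices A–C give the details. ∎

**Remark 1.** For $\rho>0$ the projection does nothing near $(\theta^*,0)$, so no local analysis can detect these failures. They are themselves a form of lock-in: if a counterexample is started at time $n_0$, its probability of failure tends to one as $n_0\to\infty$.

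### 3.2 The Role of the Discount Factor

The examples in Theorem 1 take $\gamma$ close to one. Some such restriction is unavoidable.

**Theorem 2 (Discount Factor).** Assume A1 and A2, and let $\rho\ge0$.

1. Let $\gamma<\sqrt3/2$. For every schedule, even one chosen adaptively, $\mathbb E\|\theta_n-\theta^*\|^{2m}=O(n^{-m\beta})$ for all $m\ge1$, and $\theta_n\to\theta^*$ almost surely.
2. There is a schedule satisfying A3 with the following property. For each $\gamma\in[0.97,1)$, some problem with $d=3$ and some initial point give $\|\theta_n\|\to\infty$ with positive probability.

*Proof.* See Appendix D. ∎

## 4 Proof Outline of Theorem 1

We first reduce the algorithm to the averaged response of the fast iterate. We then compute this response and study the slow dynamics it produces.

### 4.1 Analysis Preliminaries

Write $x_n=\theta_n-\theta^*$, $u_n=-Ax_n$ and $R_n=1+\|x_n\|+\|w_n\|$. Given the past, the means of $G_n$ and $H_n$ are $u_n-B^\top w_n$ and $u_n-Cw_n$. Also, $\|G_n\|,\|H_n\|\le LR_n$.

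Here and below, $L$ and the constants in $O(\cdot)$ do not depend on $n$, $h$ or the iterates. The symbol $o(1)$ refers to $n\to\infty$ with $h$ fixed. We always choose $h$ small first and then $n$ large.

Given a window and $u\in\mathbb R^d$, let $\omega(s)$ be the right-continuous path that starts from $\omega(s_n)=0$, solves $\dot\omega=u-C\omega$, and is projected at each time $s_k$ with $k\in\mathcal N$. Its average is the *response*

$$\Lambda_n(u)=\frac1S\int_{s_n}^{s_N}\omega(s)\,ds .$$

**Lemma 3 (One Window).** For small $h$ and large $n$, the following hold with conditional probability at least $1-\exp(-n^{\beta/2})$ given the past:

$$x_N=x_n+h\,[u_n-B^\top\Lambda_n(u_n)]+O(h^2R_n),\tag{1}$$

$$\|w_N\|\le L\|x_n\|+LhR_n,\qquad \max_{n\le k\le N}\|x_k-x_n\|\le LhR_n.\tag{2}$$

Call such a window *good*. If time from $n$ onwards is cut into consecutive windows, all are good with conditional probability at least $1-\pi_n$, where $\pi_n=\sum_{k\ge n}\exp(-k^{\beta/2})\to0$.

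### 4.2 The Response of the Fast Iterate

For $c>0$, define

$$g(c)=\int\frac{1-e^{-c\tau}}{c\tau}\,\nu(d\tau),\qquad f(c)=\frac{1-g(c)}c,$$

where the integrand is $1$ at $\tau=0$ and $0$ at $\tau=\infty$. Put $F=f(C)$ and $Y=I-B^\top F$. Let $\lambda(u)$ maximize $w^\top u-\frac12w^\top Cw$ over $\|w\|\le\rho$. The map $\lambda$ is Lipschitz, and $\lambda(0)=0$.

**Lemma 4 (Response).** Uniformly in $u$:

1. $E_n(u):=\Lambda_n(u)-Fu$ satisfies $\|E_n(u)\|\le\rho+o(1)\|u\|$.
2. If $\nu=(1-p)\delta_0+p\delta_\infty$, then $\Lambda_n(u)=(1-p)\lambda(u)+pC^{-1}u+o(1)\|u\|$.

### 4.3 The Slow Dynamics

Far from the solution, the slow iterate therefore follows $\dot x=-YAx$. We show that this ODE can be made unstable unless $g$ or $g/f$ is constant. These two conditions describe exactly the exceptional profiles. The second says that $F=(C+\mu I)^{-1}$ is a ridge filter.

For exceptional profiles the linear ODE is stable, but it can have a rotating mode with arbitrarily weak damping. When $\rho>0$, the bounded term $E_n$ can push this mode outwards. This happens for every exceptional profile other than $\delta_0$ and $\delta_\infty$. For $\Gamma_\mu$, the push depends on the order of the gaps, which the profile does not record. A rearrangement inequality handles all orders at once.

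## 5 Applications to Specific Schedules

The schedules $2^k$ and $k^k-1$ have profile $\delta_\infty$, and projection at every step has profile $\delta_0$. All three are safe for every radius. Polynomial schedules lie between these extremes.

**Corollary 5.** Let $p\ge1$ and $\rho\ge0$. The schedule $\{\lfloor j^p\rfloor:j\ge1\}$ is safe if and only if $p\ne1/(1-\beta)$.

*Proof.* The $j$th gap has length $(1+o(1))\,p\,j^{p(1-\beta)-1}$. So the profile is $\delta_0$, $\delta_p$ or $\delta_\infty$ according as $p(1-\beta)$ is below, equal to or above one. ∎

**Corollary 6.** Put each $n$ in $\mathcal N$ with probability $\min\{1,\mu\beta_n\}$, independently of everything else. Almost surely, the resulting schedule is safe for $\rho=0$ and unsafe for every $\rho>0$.

*Proof.* We show that the profile is $\Gamma_\mu$. Take a continuous test function that is constant on some $[\tau_0,\infty]$. Its value at the length of the gap containing $s$ depends only on the schedule within distance $\tau_0$ of $s$. By Poisson approximation, the mean of this value tends to its $\Gamma_\mu$-integral as $s\to\infty$.

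Cutting a window into unit intervals gives about $hn^{\alpha-\beta}$ bounded, finitely dependent terms. Hoeffding's inequality and Borel–Cantelli give almost sure convergence of their average. Countably many test functions and rational $h$ suffice. ∎

At the critical frequency, then, evenly spaced resets of $w_n$ can cause divergence, while memoryless resets cannot.

## 6 Discussion

The projection schedule changes the behaviour of TDC, and the change is not monotone in the projection frequency. The linear instability comes from TDC's correction term. For GTD2, the matrix corresponding to $YA$ is $A^\top FA$, which is always positive semidefinite.

We have not located the critical discount factor within $[\sqrt3/2,\,0.97]$, and we have not optimized the exponent in Theorem 1(3). Schedules without a profile, simultaneous projection of $\theta_n$, and Markovian sampling remain to be classified.

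## Appendix A. Proofs of Lemmas 3 and 4

Let $c_0$ be the least eigenvalue of $C$, so that $0<c_0\le\|C\|\le1$. Projection does not increase norms, so $\|\omega(s)\|\le\|u\|/c_0$.

### A.1 Proof of Lemma 3

Take $u=u_n$. Write $R=R_n$, $\omega_k=\omega(s_k)$ and $D_k=\|w_k-\omega_k\|^2$. Then $D_n\le R^2$, and

$$\omega_{k+1}=\Pi_{k+1}\big(\omega_k+\beta_k(u_n-C\omega_k)+O(\beta_k^2R)\big).$$

Let $T$ be the first $k\ge n$ with $\|x_k-x_n\|>R$ or $D_k>4R^2$. Before $T$ we have $R_k\le LR$. Hence $\|x_k-x_n\|\le LhR$ for $k\le T\wedge N$.

For $k<T\wedge N$, nonexpansiveness of $\Pi_{k+1}$ gives

$$
\begin{aligned}
D_{k+1}&\le D_k+2\beta_k\langle w_k-\omega_k,\;u_k-u_n-C(w_k-\omega_k)\rangle+\beta_kM_{k+1}+L\beta_k^2R^2\\
&\le(1-c_0\beta_k)D_k+L\beta_k(h^2+\beta_k)R^2+\beta_kM_{k+1}.
\end{aligned}
$$

Here $M_{k+1}$ is a martingale difference bounded by $LR^2$. Set it to zero for $k\ge T$.

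On unrolling, $M_{j+1}$ receives the weight $\beta_j\prod_{j<i<k}(1-c_0\beta_i)$. These weights sum to at most $1/c_0$, so their squares sum to at most $\beta_n/c_0$. By Azuma–Hoeffding, all the weighted sums with $k\le N$ are at most $h^2R^2$, except with probability $n\exp(-h^4n^\beta/L)$. Outside that event,

$$D_k\le e^{-c_0(s_k-s_n)}R^2+Lh^2R^2\qquad(k\le T\wedge N).$$

For small $h$ this forces $T>N$, and (2) follows.

A second application of Azuma–Hoeffding bounds the stopped martingale part of $\sum_{k=n}^{N-1}\alpha_kG_k$ by $h^2R$, except with probability $2d\exp(-h^3n^\alpha/L)$. Since $\sum_{k\ge n}\alpha_ke^{-c_0(s_k-s_n)/2}\le L\eta_n$, we obtain

$$x_N-x_n=\sum_{k=n}^{N-1}\alpha_k(u_n-B^\top\omega_k)+O(h^2R).$$

On the window, $\alpha_k=(1+o(1))\eta_n\beta_k$ and $\eta_nS\to h$. Also, $\|\omega(s)-\omega_k\|\le L\beta_kR$ for $s\in[s_k,s_{k+1})$. This gives (1). The two failure probabilities sum to at most $\exp(-n^{\beta/2})$ for large $n$. ∎

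### A.2 Proof of Lemma 4

Call a gap *complete* if it lies inside the window. At most two other gaps meet the window.

*Part 1.* Let $\omega^0$ be the path for radius zero. The difference $\omega-\omega^0$ starts at zero, has norm at most $\rho$ after each projection, and contracts between projections. Its norm therefore never exceeds $\rho$.

Let $f_\tau$ be the function $f$ for the profile $\delta_\tau$. On a complete gap of length $\tau$, the average of $\omega^0$ is $f_\tau(C)u$. On a piece of length $l$ of an incomplete gap of length $\tau$, both $\int\omega^0$ and $lf_\tau(C)u$ equal $lC^{-1}u+O(\|u\|)$. So the window average of $\omega^0$ is

$$\int f_\tau(C)u\;\nu_{n,h}(d\tau)+O(\|u\|/S).$$

The integrand is continuous in $\tau\in[0,\infty]$, so this equals $Fu+o(1)\|u\|$.

*Part 2.* Fix $\epsilon\in(0,1)$. Call a gap short if its length is at most $\epsilon$, and long if its length is at least $1/\epsilon$. Short gaps, long gaps and the remaining gaps occupy fractions of the window tending to $1-p$, $p$ and $0$. Hence at most $(\epsilon+o(1))S$ gaps in the window are not short.

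On each long gap, $\int\|\omega-C^{-1}u\|\,ds\le L\|u\|$.

For every $\tau\ge0$, optimality gives $\lambda=\Pi(\lambda+\tau(u-C\lambda))$, where $\lambda=\lambda(u)$. So a complete short gap of length $\tau$ takes $\omega$ to a point $\omega^+$ with

$$\|\omega^+-\lambda\|\le(1-c_0\tau)\|\omega-\lambda\|+L\tau^2\|u\|.$$

Within that gap, $\omega$ moves by at most $L\epsilon\|u\|$. Telescoping over a maximal run of short gaps of total length $l$ gives $\int\|\omega-\lambda\|\,ds\le L(1+\epsilon l)\|u\|$.

There are at most $(\epsilon+o(1))S$ such runs. The error in the window average is therefore at most $L(\epsilon+o(1))\|u\|$, and $\epsilon$ is arbitrary. ∎

## Appendix B. Proof of Theorem 1: The Safe Cases

In each case listed as safe, Lemma 4 gives $\Lambda_n(u)=\Lambda(u)+o(1)\|u\|$. Here $\Lambda=\lambda$ if $\rho>0$ and $\nu=\delta_0$, and $\Lambda(u)=Fu$ otherwise. Let $\Phi_t$ be the flow of $\dot x=u-B^\top\Lambda(u)$, where $u=-Ax$.

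We find $q>0$ and a globally Lipschitz function $V$, positive except at $0$, such that

$$\|x\|\le L(1+V(x)),\qquad V(\Phi_tx)\le e^{-qt}V(x).\tag{3}$$

- **$\Lambda(u)=pC^{-1}u$ with $0\le p\le1$.** Then $\dot x=-[(1-p)A+pA^\top C^{-1}A]x$, and this matrix is positive definite. Take $V=\|x\|$.
- **$\Lambda(u)=(C+\mu I)^{-1}u$.** With $w=Fu$ we have $\dot x=(\mu I+A^\top)w$. Hence $\frac d{dt}u^\top Fu=-2\mu w^\top Aw-2\|A^\top w\|^2$. Take $V=(u^\top Fu)^{1/2}$.
- **$\Lambda=\lambda$ and $\rho>0$.** Take $V=J(u):=\max_{\|w\|\le\rho}(w^\top u-\frac12w^\top Cw)$. Then $\nabla J=\lambda$, and $J(u)\ge\rho\|u\|-\rho^2/2$. Optimality gives $u-C\lambda=\mu\lambda$ for some $\mu=\mu(u)\ge0$, so $\dot x=(\mu I+A^\top)\lambda$. For a suitable $q$,
$$\dot J=-\mu\lambda^\top A\lambda-\|A^\top\lambda\|^2\le-q(1+\mu)\|\lambda\|^2\le-q\lambda^\top u\le-qJ.$$

The vector field is Lipschitz and vanishes at zero. On a good window, (1) therefore gives $x_N=\Phi_hx_n+O(h^2R_n)$. Put $U_n=V(x_n)+h^{3/2}\|w_n\|$. By (2) and (3), for small $h$,

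$$U_N\le e^{-qh}V(x_n)+Lh^{3/2}(1+V(x_n))+Lh^2\|w_n\|\le(1-qh/2)U_n+Lh^{3/2}.$$

Now let $n$ be large, and start consecutive windows at $m=\lceil n^{(1-\alpha)/2}\rceil$. Deterministically, $R_m\le e^{Lm}R_0$. The number of windows between $m$ and $n/2$ is of order $n^{1-\alpha}/h$. If all windows are good, it follows that $U\le L\sqrt h$ at every endpoint after $n/2$.

For small $h$, these endpoints have $\|x\|\le\min\{1,\epsilon/2\}$ and $\|w\|\le L/h$. By (2), $R\le L$ at each subsequent endpoint, and $x$ then moves by at most $Lh\le\epsilon/2$ within a window. Thus $\|x_k\|\le\epsilon$ for all $k\ge n$.

The failure probability is at most $\pi_m\le\exp(-n^{\beta(1-\alpha)/5})$. This proves Statement 3, and with it the "if" parts of Statements 1 and 2. ∎

## Appendix C. Proof of Theorem 1: The Unsafe Cases

It remains to prove Statement 4, which implies the "only if" parts.

### C.1 From Matrices to Markov Chains

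**Lemma 7 (Realization).** Let $C$ be symmetric positive definite with $\|C\|\le1/(2d)$, and let $\|Q\|<\gamma<1$. Some problem with discount factor $\gamma$ has these matrices $C$ and $Q$, zero rewards, and a state with $\phi=0$.

*Proof.* The unit ball of the operator norm is the convex hull of the orthogonal matrices. So, for a large integer $m$, we can write $Q/\gamma=(1-1/m)\,\mathbb E[O^\top]$, where $O$ is a random orthogonal matrix with finitely many values.

The chain repeats the following cycle. It draws $O$ and, independently, $\psi$ uniform on $\{\pm\sqrt d\,e_i\}$. It visits $m$ states with features $\sqrt2\,C^{1/2}O^j\psi$, for $j=0,\dots,m-1$. It then enters a state with feature $0$ and stays there for a geometric time of mean $m$.

This chain is finite, irreducible and aperiodic, and $\|\phi\|\le1$. Since $\mathbb E[\psi\psi^\top]=I$, averaging over a cycle gives $\mathbb E[\phi\phi^\top]=C$ and $\gamma\mathbb E[\phi\phi'^\top]=C^{1/2}QC^{1/2}$. ∎

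For invertible $A$ and $Q=I-C^{-1/2}AC^{-1/2}$, expanding $I-Q^\top Q$ shows that

$$\|Q\|<1\iff A^{-1}+A^{-\top}\succ C^{-1}.\tag{4}$$

All our examples come from Lemma 7, so $\theta^*=0$. We start them with $w_0=0$. For any $n$, with positive probability $\phi_0=\dots=\phi_{n-1}=0$, and then $(\theta_n,w_n)=(\theta_0,0)$. Since $\pi_n<1$ for large $n$, it suffices to show failure when the algorithm starts at a late time and all windows are good.

### C.2 An Unstable Matrix Causes Divergence

**Lemma 8.** For a problem from Lemma 7, suppose that $YA$ has an eigenvalue with negative real part. Then, for every $\rho\ge0$ and a suitable initial point, $\|\theta_n\|\to\infty$ with positive probability.

*Proof.* Choose $0<q_1<q_2$ so that $-YA$ has no eigenvalue with real part in $[q_1,q_2]$ and at least one with larger real part. Split $x=x'+x''$ along the invariant subspaces for real parts above $q_2$ and below $q_1$. Choose inner products on them, with norms $|\cdot|$, such that

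$$\langle x',-YAx'\rangle\ge q_2|x'|^2,\qquad\langle x'',-YAx''\rangle\le q_1|x''|^2.$$

By (1) and Lemma 4, a good window satisfies $x_N=(I-hYA)x_n+O(h\rho+h^2R_n)$. Consider the region

$$|x''|\le|x'|,\qquad|x'|\ge r,\qquad\|w\|\le K|x'|,$$

where $r\ge1$. Choose $K$ so that the term $L\|x\|$ in (2) is at most $K|x'|/2$ there. In this region $R_n=O(|x_n'|)$. For small $h$ and large $r$, we get

$$|x_N'|\ge\Big(1+\tfrac{q_1+q_2}2h\Big)|x_n'|\ge|x_N''|,\qquad\|w_N\|\le K|x_n'|.$$

So the region is preserved and $|x'|$ grows geometrically. By (2), $\|x_k\|\ge\|x_n\|/2$ throughout each window. ∎

### C.3 Profiles That Are Not Exceptional

Identify $\mathbb R^4$ with $\mathbb C^2$, so that transposition becomes the adjoint $^*$. Let $e_\pm=(1,\pm1)/\sqrt2$ and $0<c_2<c_1\le1/8$. Set

$$C=\operatorname{diag}(c_1,c_2),\qquad A=a\,e_+e_+^*+\zeta\,e_-e_-^*,\qquad a=\frac{c_2}{1+i}.$$

If $\arg\zeta\in(-\pi/2,\pi/2)$ is fixed and $|\zeta|>0$ is small, then $\operatorname{Re}(1/a)$ and $\operatorname{Re}(1/\zeta)$ are both at least $1/c_2$. By (4), Lemma 7 realizes these matrices for some $\gamma<1$.

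Assume $\nu\notin\{\delta_0,\delta_\infty\}$, so that $f_j=f(c_j)$ and $g_j=g(c_j)$ are positive. Then $Y=g(C)+A^*F$. A subscript $0$ on a matrix denotes its value at $\zeta=0$. We compute

$$e_+^*Y_0e_+=\tfrac12\big[g_1+g_2+\bar a(f_1+f_2)\big],\qquad\det Y_0=g_1g_2+\tfrac{\bar a}2(g_1f_2+g_2f_1).$$

Both have positive real part. The eigenvalues of $A_0Y_0$ are $0$ and $a\,e_+^*Y_0e_+$, and the latter also has positive real part. Since $\det(AY)=a\zeta\det Y$, the eigenvalues $z_1,z_2$ of $AY$ satisfy, as $\zeta\to0$,

$$z_1\to a\,e_+^*Y_0e_+,\qquad\frac{z_2}\zeta\to\kappa:=\frac{2g_1g_2+\bar a(g_1f_2+g_2f_1)}{g_1+g_2+\bar a(f_1+f_2)}.\tag{5}$$

Because $a$ is not real, $\kappa$ is real exactly when the following quantity vanishes:

$$(g_1f_2+g_2f_1)(g_1+g_2)-2g_1g_2(f_1+f_2)=(g_1-g_2)(g_1f_2-g_2f_1).\tag{6}$$

Now suppose $\nu$ is not exceptional. Then $\nu((0,\infty))>0$, so $g$ is strictly decreasing.

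We claim that $g/f$ is not constant on $(0,1/8]$. If it equalled $\mu$ there, then $g(c)=\mu/(c+\mu)$. But $g(c)=\mathbb Ee^{-cU\tau}$, where $U$ is uniform on $[0,1]$ and independent of $\tau\sim\nu$. So $U\tau$ would be exponential with rate $\mu$, and $\mathbb E\tau^k=(k+1)!/\mu^k$ for all $k$. These moments determine $\nu=\Gamma_\mu$, a contradiction.

We can therefore choose $c_1,c_2$ so that (6) is nonzero. Then $\kappa$ is not real, and some $\arg\zeta\in(-\pi/2,\pi/2)$ gives $\operatorname{Re}(\zeta\kappa)<0$. By (5), $\operatorname{Re}z_2<0$ for small $|\zeta|$. The matrices $AY$ and $YA$ have the same spectrum, so Lemma 8 applies. ∎

### C.4 Exceptional Profiles with Positive Radius

Let $\rho>0$, and let $\nu$ be $\Gamma_\mu$ or $(1-p)\delta_0+p\delta_\infty$ with $0<p<1$. We use the same family of matrices. Here $f(c)=1/(c+\mu)$ or $f(c)=p/c$, so (6) vanishes. Thus $\kappa$ is real. It is positive because its numerator and denominator have positive real parts.

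The kernel of $A_0Y_0$ is spanned by

$$v=e_--\frac{e_+^*Y_0e_-}{e_+^*Y_0e_+}\,e_+ .$$

**Lemma 9 (Outward Push).** There are $c_1,c_2$, a sign $\sigma$, and $m,\epsilon,r>0$ with the following property. For every $h$, and every bounded subset of

$$\mathcal C=\Big\{u:\ \|u\|\ge r,\ \ \big\|\tfrac u{\|u\|}-\tfrac v{\|v\|}\big\|\le\epsilon\Big\},$$

we have $\sigma\operatorname{Im}[e_-^*Y_0^{-1}B_0^*E_n(u)]\ge m$ on that subset for all large $n$.

*Proof for mixtures.* Take any $0<c_2<c_1\le1/8$. By Lemma 4, $E_n(u)=(1-p)\lambda(u)+o(1)$ on bounded sets. Also, $\lambda(u)-\rho u/\|u\|\to0$ as $\|u\|\to\infty$. So it suffices to show that $e_-^*Y_0^{-1}B_0^*v$ is not real.

Here $Y_0=(1-p)I+pA_0^*C^{-1}$ and $e_-^*A_0^*=0$. Hence $e_-^*Y_0^{-1}B_0^*=e_-^*C/(1-p)$, and

$$e_-^*Cv=e_-^*Ce_--(e_-^*Ce_+)\,\frac{p\bar a\;e_+^*C^{-1}e_-}{1-p+p\bar a\;e_+^*C^{-1}e_+}.$$

This is not real, because $c_1\ne c_2$, $0<p<1$ and $a\notin\mathbb R$.

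*Proof for $\Gamma_\mu$.* Put $D=C+\mu I=\operatorname{diag}(d_1,d_2)$. Then $Y_0=(\mu I+A_0^*)D^{-1}$, and $v$ is a positive multiple of $(d_1,-d_2)$. Moreover,

$$Y_0^{-1}B_0^*=D(\mu I+A_0^*)^{-1}D-D.$$

For a real vector $E=(E^{(1)},E^{(2)})$, it follows that

$$\operatorname{Im}[e_-^*Y_0^{-1}B_0^*E]=\operatorname{Im}\Big[\frac1{\mu+\bar a}\Big]\,\frac{d_1-d_2}{2\sqrt2}\,\big(d_1E^{(1)}+d_2E^{(2)}\big).\tag{7}$$

We show that $E_n(u)$ is within $O(\epsilon)$ of a real vector for which the last factor is bounded below.

**Step 1: choosing $C$.** Define

$$y_j(\tau)=d_j\frac{1-e^{-c_j\tau}}{c_j},\qquad\hat y_j=\frac{y_j}{\sqrt{y_1^2+y_2^2}},\qquad\Psi=y_1\hat y_1-y_2\hat y_2 .$$

Let $T$ be exponential with rate $\mu$, so that $\mathbb Ey_j(T)=1$. We claim that $\mathbb E\Psi(T)>0$ for suitable small $c_1>c_2>0$.

By scaling, take $\mu=1$. By continuity, it is enough to consider the limit $c_2=0$. Then $y_2=T$ and $y_1=T(1+b)$, where

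$$b=c_1(1-T/2)+O(c_1^2(1+T^2)),\qquad\mathbb E[Tb]=0.$$

Uniformly in $b\ge-1$,

$$\Psi=T\,\frac{2b+b^2}{\sqrt{2+2b+b^2}}=T\Big(\sqrt2\,b-\frac{b^3}{4\sqrt2}+O(b^4)\Big).$$

Since $\mathbb E[T(1-T/2)^3]=1-3+\frac92-3=-\frac12$, we get $\mathbb E\Psi(T)=c_1^3/(8\sqrt2)+O(c_1^4)$. This proves the claim. Fix such $c_1,c_2$. Constants below depend only on $C$, $\mu$ and $\rho$.

**Step 2: the path after a typical gap.** Take $\epsilon$ small and $r=\epsilon^{-2}$. Consider $u\in\mathcal C$ with $\|u\|\le\bar r$. Call a complete gap *typical* if its length lies in $[\epsilon,1/\epsilon]$. Let $\tau_1,\dots,\tau_K$ be the successive typical lengths. By A3, $K=O(S)$, and the other gaps occupy time $O(\epsilon S)$.

Just before the projection that ends a typical gap of length $\tau$, the path is within $\rho$ of $(I-e^{-\tau C})C^{-1}u$. The matrix here has condition number at most $c_1/c_2$ and least eigenvalue at least $\epsilon/2$. After the projection, therefore,

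$$\omega=\rho\,(\hat y_1(\tau),-\hat y_2(\tau))+O(\epsilon).\tag{8}$$

**Step 3: the time between typical gaps.** Fix $\epsilon'\in(0,\epsilon)$ with $\epsilon'^2\bar r\le\epsilon^2$. By A3, for large $n$ there are $O(\epsilon S)$ gaps with lengths in $[\epsilon',\epsilon)\cup(1/\epsilon,\infty)$. Gaps shorter than $\epsilon'$ occupy time $O(\epsilon'^2S)$. Hence all but $O(\epsilon S)$ typical gaps begin within time $\epsilon/\bar r$ of the end of the preceding typical gap.

In that time $\omega$ moves by $O(\epsilon)$, because each projection jump is at most the drift since the previous projection. So, apart from $O(\epsilon S)$ exceptions, the $k$th typical gap begins at the point (8) with $\tau=\tau_{k-1}$.

**Step 4: rearrangement.** By Appendix A.2, $E_n(u)$ is the window average of $\omega-\omega^0$, up to $o(1)$. At time $s$ into a complete gap, this difference equals $e^{-sC}$ applied to the value of $\omega$ at the start of the gap. Its norm is at most $\rho$, and its integral over a gap has norm at most $\rho/c_2$.

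Put $\tau_0=\tau_K$. By Steps 2 and 3, $E_n(u)$ is within $O(\epsilon)$ of a real vector $E$ with

$$d_1E^{(1)}+d_2E^{(2)}=\frac\rho S\sum_{k=1}^K\big[y_1(\tau_k)\hat y_1(\tau_{k-1})-y_2(\tau_k)\hat y_2(\tau_{k-1})\big].$$

Both $y_j$ are increasing, and $y_1/y_2$ is decreasing because $c_1>c_2$. Thus $\hat y_1$ decreases and $\hat y_2$ increases. By the rearrangement inequality and then A3, the right side is at least

$$\frac\rho S\sum_{k=1}^K\Psi(\tau_k)=\rho\int_\epsilon^{1/\epsilon}\Psi(\tau)\mu^2e^{-\mu\tau}\,d\tau+o(1)=\rho\mu\,\mathbb E\Psi(T)+O(\epsilon).$$

For small $\epsilon$, the lemma follows from (7). ∎

**Completing the proof of Theorem 1.** For small $\zeta$, choose eigenvectors $v_1,v_2$ of $AY$ that tend to $e_+,v$ as $\zeta\to0$. Write $u=\chi v_1+\xi v_2$, with coordinate functionals $\ell_1,\ell_2$. Then $\ell_2\to e_-^*$ and $\ell_2A=z_2\ell_2Y^{-1}$.

On a good window starting in a given bounded set, (1) becomes

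$$
\begin{aligned}
\chi_N&=(1-hz_1)\chi+h\,\ell_1AB^*E_n(u)+O(h^2),\\
\xi_N&=\xi+hz_2\big(\ell_2Y^{-1}B^*E_n(u)-\xi\big)+O(h^2).
\end{aligned}
$$

The constants now depend on that set, and $\|E_n(u)\|\le\rho+1$ on it for large $n$. We choose the parameters in the following order.

First, choose $K_1$ with $K_1\operatorname{Re}z_1\ge(\rho+1)\|\ell_1AB^*\|+1$ for all small $\zeta$. Then $|\chi|\le K_1$ implies $|\chi_N|\le K_1$ for small $h$.

Second, choose $r_1$ so large that $\chi v_1+|\xi|v_2\in\mathcal C$ whenever $|\chi|\le K_1$, $|\xi|\ge r_1$ and $\zeta$ is small. Both $C$ and $\Pi$ commute with multiplication by unit complex numbers, so $E_n$ does too. For such $\chi,\xi$ and small $\zeta$, Lemma 9 gives

$$\ell_2Y^{-1}B^*E_n(u)=\frac\xi{|\xi|}\,\Xi,\qquad|\Xi|\le L,\qquad\sigma\operatorname{Im}\Xi\ge m/2,$$

where $L$ is independent of $\zeta$ and of the bounded set. Hence

$$|\xi_N|=|\xi|+h\operatorname{Re}\big[z_2(\Xi-|\xi|)\big]+O(h^2).\tag{9}$$

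Third, choose $\arg\zeta\in(-\pi/2,\pi/2)$ close to $-\sigma\pi/2$, and then $|\zeta|$ small. By (5) and $\kappa>0$, we have $\operatorname{Re}z_2>0$, and $z_2/|z_2|$ is as close to $-\sigma i$ as we wish. The real part in (9) is then at least $m|z_2|/4$ for $|\xi|\in[r_1,2r_1]$. It is at most $-1$ for $|\xi|\ge r_2$, provided $r_2>2r_1$ is large.

Finally, use (2) to choose $K_2$, and then take $h$ small. Since $|\xi|$ changes by $O(h)$ per window, good windows preserve the region

$$|\chi|\le K_1,\qquad r_1\le|\xi|\le2r_2,\qquad\|w\|\le K_2 .$$

Within a window, $\theta$ moves by $O(h)$. So $\theta_n$ stays bounded and bounded away from $\theta^*=0$. ∎

## Appendix D. Proof of Theorem 2

**Statement 1.** Put $\tilde x=C^{1/2}x$, $\tilde w=C^{1/2}w$ and $y=Q\tilde x$. Completing the square gives

$$x^\top(u-B^\top w)+3w^\top(u-Cw)=-\tfrac14\|\tilde x\|^2+\tfrac13\|y\|^2-3\big\|\tilde w-\tfrac13y+\tfrac12\tilde x\big\|^2 .$$

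Since $\|y\|\le\gamma\|\tilde x\|$ and $\gamma^2<3/4$, this form is negative definite. So it is at most $-qW$ for some $q>0$, where $W=\|x\|^2+\|w\|^2$.

Let $V_n=\|x_n\|^2+3\eta_n\|w_n\|^2+\beta_n$. The sequences $\eta_n$ and $\beta_n$ decrease, and projection does not increase norms. Therefore $V_{n+1}\le V_n+Z_n$, where

$$Z_n=2\alpha_n(x_n^\top G_n+3w_n^\top H_n)+\alpha_n^2\|G_n\|^2+3\alpha_n\beta_n\|H_n\|^2 .$$

Write $\mathbb E_n$ for expectation given the past. For large $n$,

$$\mathbb E_nZ_n\le-q\alpha_nW_n+L\alpha_n\beta_n,\qquad|Z_n|\le L\alpha_n\big(\sqrt{W_n}+W_n+\beta_n\big).$$

Since $\alpha_nW_n\le\beta_nV_n$ and $\beta_n\le V_n$, we have $|Z_n|\le LV_n$ and $Z_n^2\le L\alpha_n\beta_n(1+W_n)V_n$.

Fix an integer $m\ge2$, and let constants depend on it. The binomial expansion, the bound $V_n\le3W_n+\beta_n$ and Young's inequality give, for some $q'>0$ and all large $n$,

$$\mathbb E_nV_{n+1}^m\le V_n^m+\alpha_nV_n^{m-1}\big[-mqW_n+L\beta_n(1+W_n)\big]\le(1-q'\alpha_n)V_n^m+L\alpha_n\beta_n^m .$$

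As $\beta_n^m-\beta_{n+1}^m=o(\alpha_n\beta_n^m)$, induction yields $\mathbb EV_n^m=O(\beta_n^m)$. Jensen's inequality covers the other values of $m$. Taking $m>1/\beta$ and applying Borel–Cantelli gives almost sure convergence.

**Statement 2.** For real $t$, define

$$x=(t,7,16),\qquad y=(t+2,9,16),\qquad b=(2,1,0),\qquad b'=(2,0,\tfrac{13}{16}).$$

Then $y^\top b=x^\top b'=2t+13$. Put $\varrho=\|b'\|/\|b\|$, so that $\varrho^2=1193/1280<0.97^2$.

At $t=-33$ we have $\|y\|^2/\|x\|^2=1298/1394<\varrho^2$, and this ratio tends to one as $t\to-\infty$. Choose $t$ with $\|y\|=\varrho\|x\|$. The pairs $(\varrho x,b')$ and $(y,\varrho b)$ then have the same Gram matrix, so an orthogonal matrix $O$ maps the first pair to the second. The matrix $Q=\varrho O$ satisfies

$$\|Q\|<0.97,\qquad Qx=y,\qquad Q^\top b=b'.$$

Let $P_0=\operatorname{diag}(1,\frac12,\frac12)$ and $X_0=(I-Q^\top P_0)(I-Q)$, which is invertible. Then $z:=X_0x=(0,-2,\frac{13}{16})$, and

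$$z^\top X_0^{-1}z=z^\top x=-1.$$

For a large integer $\tau$, let $C$ have eigenvalue $1/6$ along $e_1$, eigenvalue $\tau^{-3}$ along $z$, and eigenvalue $\tau^{-2}$ orthogonally to both. Lemma 7 realizes $C$ and $Q$ for every $\gamma\in[0.97,1)$.

Take the schedule that repeats $\tau^3$ gaps of length $\tau$ followed by one gap of length $\tau^4$, rounding each projection time up to the next $s_n$. Its profile is $\frac12\delta_\tau+\frac12\delta_{\tau^4}$. As $\tau\to\infty$, we have $CF\to P_0$. Since

$$YA=C^{1/2}(I-Q^\top CF)(I-Q)C^{1/2},$$

it follows that $\tau^{-3}\operatorname{tr}[(YA)^{-1}]\to z^\top X_0^{-1}z/\|z\|^2<0$. For large $\tau$, the matrix $YA$ therefore has an eigenvalue with negative real part, and Lemma 8 completes the proof. ∎
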